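# Bonsai Networks Revisited: A Short Convergence Proof for Adaptive Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model to a prescribed sparsity with an $\ell_1$ penalty requires the right penalty weight. The Adaptive Soft-Thresholding Algorithm (ASTRA) learns this weight online. Its main guarantee is convergence with squared error $O(1/t)$, for both exact and stochastic gradients. We give one short proof for the two settings by measuring the distance from the iterate to the whole solution path.

The deterministic theorem is proved in full, with a better rate. The stochastic theorem **cannot be proved as printed**: we prove its almost sure convergence, but both of its mean-square rates fail on a two-dimensional quadratic. We prove both rates once the logarithm is removed from the step size and the step constants are large enough. If there are several equilibria, an event of arbitrarily small probability is excluded, and this is unavoidable in general.

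## 1 Introduction

Pruning reduces the cost of deploying large models, and deployment usually dictates a sparsity budget. An $\ell_1$ penalty meets that budget only if its weight is chosen well. The paper *Bonsai Networks* (Anonymous, n.d.), hereafter BN, treats this choice as scalar root finding. Its algorithm alternates one update of the weight $\lambda_t$ with one proximal gradient update of the parameters $w_t$.

BN's main result has a deterministic form (its Theorem 3) and a stochastic form (its Theorem 4). The two are argued separately, through seven lemmas and a corollary. Both arguments compare $w_t$ with the moving minimizer $w(\lambda_t)$. The map $w(\cdot)$ is only Lipschitz, so centered noise in $\lambda_t$ need not produce centered noise in $w(\lambda_t)$. The resulting error term is too large to give $O(1/t)$.

We instead compare $(w_t,\lambda_t)$ with the *nearest point of the solution path* and hold that point fixed for one step. The target then does not move, and the noise enters only through its variance. The proximal map and the projection are handled by nonexpansiveness. No result of BN is assumed.

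### Contributions

- We reduce the analysis to two one-step inequalities (Lemmas 1 and 2).
- We prove BN's deterministic theorem, including the fact that the iterates stay in the stable region (Theorem 1).
- We prove the almost sure convergence in BN's stochastic theorem for its exact step sizes (Theorem 2).
- We refute the two rates in that theorem (Proposition 1) and prove them for corrected step sizes (Theorem 3).

## 2 Preliminaries: Proximal Gradient Steps

**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is $L$-smooth and strongly convex with modulus $\mu>0$.*

For $\lambda\ge0$, let $w(\lambda)$ minimize $f(w)+\lambda\|w\|_1$. Write $\|\cdot\|$ for the Euclidean norm, $\operatorname{prox}_a$ for coordinatewise soft-thresholding at level $a$, and $G_\eta(w)=w-\eta\nabla f(w)$.

We use two textbook facts, valid for $0<\eta\le1/L$ (Nesterov, 2004; Combettes & Pesquet, 2011). The map $G_\eta$ is $(1-\mu\eta)$-Lipschitz, and $w(\ell)=\operatorname{prox}_{\eta\ell}(G_\eta(w(\ell)))$.

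Each coordinate of soft-thresholding is 1-Lipschitz in both its argument and its level. With $M:=\sqrt n/\mu$, it follows that

$$\|\operatorname{prox}_{\eta\lambda}(z)-w(\ell)\|\le\|z-G_\eta(w(\ell))\|+\mu\eta M|\lambda-\ell|.\tag{1}$$

Taking $z=G_\eta(w(\lambda))$ and rearranging shows that $w(\cdot)$ is $M$-Lipschitz.

## 3 Method

The algorithm and assumptions are those of BN. Assumption 1 holds throughout. The lemmas, theorems and corollary of this section are proved in Appendix A.

### 3.1 Stable Regularizations

Fix a budget $\kappa<n$ and a vector $\alpha\in\mathbb R^n_{>0}$. Let $\psi(w)$ be the $(\kappa+1)$-th largest of the scores $|\nabla_if(w)-\alpha_iw_i|$, and set

$$\Phi(\lambda)=\psi(w(\lambda))-\lambda,\qquad\lambda_{\max}=\|\nabla f(0)\|_\infty,\qquad I=[0,\lambda_{\max}].$$

Order statistics are 1-Lipschitz in the maximum norm, so $\psi$ and $\Phi$ are Lipschitz. We have $\Phi(0)\ge0$, and $\Phi(\lambda_{\max})\le0$ because $w(\lambda_{\max})=0$. Hence $\Phi$ has a smallest root $\lambda_\star\in I$.

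By optimality, a nonzero coordinate of $w(\lambda)$ has score $\lambda+\alpha_i|w_i(\lambda)|>\lambda$. Every root therefore satisfies $\|w(\lambda)\|_0\le\kappa$.

**Assumption 2** (Local stability). *For some $c>0$, the set*

$$J=\{\lambda\in I:(\lambda-\lambda_\star)\Phi(\lambda)\le-c(\lambda-\lambda_\star)^2\}$$

*contains a neighborhood of $\lambda_\star$ in $I$.*

The ratio $\Phi(\lambda)/(\lambda_\star-\lambda)$ is continuous and positive on $[0,\lambda_\star)$. By compactness, we may decrease $c$ so that

$$J\supseteq I\cap[0,\lambda_\star+b]\quad\text{for some }b>0.\tag{2}$$

If $\lambda_\star$ is the only root, the ratio is also positive on $(\lambda_\star,\lambda_{\max}]$, and we decrease $c$ so that $J=I$.

### 3.2 Distance to the Solution Path

Let $\Pi$ be the projection onto $I$. Given deterministic $w_0\in\mathbb R^n$, $\lambda_0\in I$ and step sizes $\eta_t,\beta_t>0$, the iteration is

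$$\lambda_{t+1}=\Pi[\lambda_t+\beta_t(h_t+\xi_t)],\qquad w_{t+1}=\operatorname{prox}_{\eta_t\lambda_{t+1}}(w_t-\eta_tg_t),\tag{3}$$

where $h_t:=\psi(w_t)-\lambda_t$. Write $\mathbb E_t$ for expectation given the history before $g_t$ and $\xi_t$ are drawn. The following assumption also holds throughout.

**Assumption 3** (Noise). *Both $g_t-\nabla f(w_t)$ and $\xi_t$ have conditional mean zero and conditional second moment at most $\sigma^2$.*

The two noises may be correlated. Since $\nabla f$ grows at most linearly, every iterate has a finite second moment.

We replace the tracking error $\delta_t=\|w_t-w(\lambda_t)\|$ by

$$D_t:=\min_{\ell\in I}\Big\{\|w_t-w(\ell)\|^2+5M^2(\lambda_t-\ell)^2\Big\}.$$

Fix $\eta_{\max}\in(0,1/L)$. The letter $C$ denotes constants that may depend on $\eta_{\max}$, but not on $t$, the initial point or the individual step sizes.

**Lemma 1** (Approach to the path). *We have $D_t\le\delta_t^2\le2D_t$. If $\eta_t\le\eta_{\max}$, then*

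$$\mathbb E_tD_{t+1}\le\Big(1-\frac{\mu\eta_t}5\Big)D_t+C\frac{\beta_t^2}{\eta_t}h_t^2+C\sigma^2(\eta_t^2+\beta_t^2).$$

The factor $\beta_t^2/\eta_t$ multiplies only the squared drift $h_t^2$, which vanishes at the solution. In BN's corresponding estimate, it also multiplies the noise variance.

For a parameter $N\ge1$, define

$$V_t:=D_t+U(\lambda_t),\qquad U(\lambda):=\begin{cases}(\lambda-\lambda_\star)^2,&\lambda\le\lambda_\star,\\N(\lambda-\lambda_\star)^2,&\lambda>\lambda_\star.\end{cases}$$

When $J=I$, the choice $N=1$ suffices. Otherwise, a large $N$ will control overshooting.

**Lemma 2** (Joint descent). *Fix $N\ge1$ and $0<\gamma<2c$. There are constants $\theta,K>0$ such that, if*

$$\eta_t\le\eta_{\max}\quad\text{and}\quad\beta_t\le\theta\eta_t,\tag{4}$$

*then on the event $\{\lambda_t\in J\}$,*

$$\mathbb E_tV_{t+1}\le(1-\gamma\beta_t)V_t+K\sigma^2\eta_t^2.$$

Since $\delta_t^2\le2D_t$ and $w(\cdot)$ is Lipschitz, $V_t$ controls all the errors of interest:

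$$\mathcal E_t:=|\lambda_t-\lambda_\star|^2+\|w_t-w(\lambda_t)\|^2+\|w_t-w(\lambda_\star)\|^2\le CV_t.\tag{5}$$

### 3.3 Exact Gradients (ASTRA)

**Theorem 1** (Deterministic rate). *Under Assumption 2, let $\sigma=0$, $\lambda_0=0$, $\eta_t=\eta\in(0,1/L)$ and $\beta_t=\hat\beta/(t+t_0)$, with $2c\hat\beta>1$. If $t_0$ is large enough, then $\mathcal E_t=O(t^{-p})$ for every $p<2c\hat\beta$. In particular,*

$$|\lambda_t-\lambda_\star|^2=O(1/t),\qquad\|w_t-w(\lambda_\star)\|^2=O(1/t).$$

This is BN's Theorem 3, which also takes $\hat\beta$ and $t_0$ large. BN attaches a numerical upper bound on $\beta_t$ that is negative as printed. Proposition 2 shows that no bound independent of $w_0$ can suffice in general.

We need a large $t_0$ only to keep $\lambda_t$ in $J$. If the iterates eventually stay in the stable neighborhood, as BN's proof presupposes, our argument works for every $t_0>0$ and the original local constant $c$.

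### 3.4 Stochastic Gradients (SASTRA)

Consider the schedules

$$\eta_t=\frac{\hat\eta}{t+t_0},\qquad\beta_t=\frac{\hat\beta}{(t+t_0)\log^q(t+t_0)},\qquad\hat\eta,\hat\beta>0,\quad t_0>1.\tag{6}$$

For $q>1/2$, BN's Theorem 4 asserts almost sure convergence together with

$$\mathbb E\|w_t-w(\lambda_t)\|^2=O(1/t),\qquad\mathbb E|\lambda_t-\lambda_\star|^2=O(\beta_t).\tag{7}$$

The convergence claim holds even without Assumption 2.

**Theorem 2** (Almost sure convergence). *Suppose that $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and $\sum\beta_t^2/\eta_t<\infty$, as is the case in (6) for $q>1/2$. Then $(w_t,\lambda_t)$ converges almost surely to a point $(w(\lambda_\infty),\lambda_\infty)$. If also $\sum\beta_t=\infty$, then $\Phi(\lambda_\infty)=0$, so the limit is $\kappa$-sparse.*

Both rates in (7) are false for every $q>0$ (Proposition 1). We recover them at $q=0$, which gives the $O(1/t)$ guarantee announced in BN's abstract.

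**Theorem 3** (Mean-square rate). *Under Assumption 2, use (6) with $q=0$ and $2c\hat\beta>1$.*

*(a) Suppose $\lambda_\star$ is the only root of $\Phi$. For all large enough $\hat\eta$, and for every $t_0$ and initial point, $\mathcal E_t\to0$ almost surely and $\mathbb E\mathcal E_t=O(1/t)$.*

*(b) In general, let $\lambda_0=0$ and $\varepsilon\in(0,1)$. If $\hat\eta$ and then $t_0$ are chosen large enough, there is an event $A$ with $\mathbb P(A)\ge1-\varepsilon$ such that $\mathcal E_t\to0$ almost surely on $A$ and $\mathbb E[\mathcal E_t\mathbf 1_A]=O(1/t)$.*

BN's stochastic proof applies the stability inequality at every iterate, which is the situation in (a). In that situation we also obtain a valid rate for the original schedule. Write $B_t=\sum_{k<t}\beta_k$.

**Corollary 1** (Rate with the logarithm). *Under Assumption 2, suppose $\lambda_\star$ is the only root, and use (6) with $q>0$. Then $\mathbb E\mathcal E_t=O(e^{-\gamma B_t})$ for every $\gamma\in(0,2c)$.*

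## 4 Related Work

**Coupled stochastic approximation.** Doan (2023) obtains a mean-square rate of $O(t^{-2/3})$ for nonlinear two-time-scale iterations. Shen & Chen (2022) obtain $O(1/t)$ when the equilibrium map is smooth, which an $\ell_1$ solution path generally is not. Huang et al. (2024) remove smoothness, using horizon-dependent steps and losing logarithmic factors.

The closest result is due to Chandak (2025), who proves $O(1/t)$ with only Lipschitz continuity. Our schedule at $q=0$ has the same form as that paper's, which also adds a tracking error to a slow error. Chandak's proof subtracts an averaged noise sequence from the slow iterate, bounds that sequence, analyzes an auxiliary iteration and transfers the bound back. It allows state-dependent variance, but treats globally contractive iterations without a proximal step or projection. Lemma 1 needs no auxiliary process and applies directly to (3).

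**Envelopes and classical arguments.** The quantity $D_t$ is a Moreau envelope, in $\lambda$, of the squared tracking error. We borrow from Davis & Drusvyatskiy (2019) the idea of using an envelope as a potential and freezing its minimizer for one step. Chen et al. (2020) use envelopes for contractive stochastic approximation. Our contribution is to apply this device to the moving target.

Bounding an exit probability with a stopped Lyapunov function is classical (Kushner, 1967). So is the scalar crossing argument used for Theorem 2 (Blum, 1954).

## 5 Counterexamples

Both examples have $n=2$, $\kappa=1$, $\alpha=(1,1)$ and $\lambda_0=0$. They are verified in Appendix B and play no part in the convergence proof.

### 5.1 The Logarithm Must Be Removed

**Proposition 1.** *Let $f(w)=\frac12\|w-(2,1)\|^2$, $w_0=(2,1)$ and $\sigma=0$. Then Assumptions 1–3 hold, with $c=1$ and $J=I$. For any schedule (6) with $q>0$ and all steps less than $1$,*

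$$|\lambda_t-\lambda_\star|^2\asymp e^{-2B_t}=t^{-o(1)},\qquad\delta_{2t}^2\ge t^{-o(1)}.$$

*Thus both rates in (7) fail. If $q>1$, the limit is not $\kappa$-sparse. For $q=0$, the two errors are at least constant multiples of $t^{-2\hat\beta}$ and $t^{-2\hat\eta}$, respectively.*

Consequently, the threshold $2c$ in Corollary 1 cannot be raised, and Theorem 3 needs lower bounds on both step constants.

### 5.2 Local Stability Allows Other Limits

**Proposition 2.** *The function $f(w)=\frac12(5w_1^2+4w_1w_2+w_2^2)-9w_1-6w_2$ satisfies Assumptions 1 and 2, and the following hold.*

*(a) Use (6) with $q>0$, or with $q=0$ and $\hat\eta/\hat\beta$ large. For some noise satisfying Assumption 3, $\lambda_t\not\to\lambda_\star$ with positive probability.*

*(b) For the deterministic iteration of Theorem 1 with any fixed $\eta,\hat\beta,t_0$, some $w_0$ gives $\lambda_t\not\to\lambda_\star$.*

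## 6 Conclusion and Discussion

Measuring distance to the solution path reduces ASTRA's rate analysis to one scalar recursion. Theorems 1 and 3 and Corollary 1 follow by inserting different step sizes.

**Limitations and future work.** Like BN, we assume strong convexity and an unbiased estimate of $\psi$. Evaluating an order statistic at a noisy gradient generally introduces bias, which our analysis does not cover. The required step constants also depend on quantities that may be unknown in practice.

## A Proofs

### A.1 Preliminaries

The almost sure statements use the following classical result. The rates do not need it.

**Theorem** (Robbins & Siegmund, 1971). *Let $Z_t,a_t,b_t,c_t$ be nonnegative and adapted, with $\mathbb E_tZ_{t+1}\le(1+a_t)Z_t-b_t+c_t$. If $\sum(a_t+c_t)<\infty$ almost surely, then almost surely $Z_t$ has a finite limit and $\sum b_t<\infty$.*

We take $\eta_{\max}=\eta$ for constant steps and $\eta_{\max}=1/(2L)$ otherwise.

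### A.2 Proof of Lemma 1

Let $\ell$ be the smallest minimizer in the definition of $D_t$. It is a measurable function of $(w_t,\lambda_t)$. Put

$$r=\|w_t-w(\ell)\|,\qquad s=M|\lambda_t-\ell|,\qquad u=M\beta_t|h_t|,\qquad a=\mu\eta_t.$$

Comparing with the candidate $\lambda_t$ and using that $w(\cdot)$ is $M$-Lipschitz gives

$$r^2+5s^2=D_t\le\delta_t^2\le(r+s)^2\le2D_t.$$

This proves the first claim. It also gives $s\le r/2$, and hence $D_t\le\frac94r^2$.

Now let $\eta_t\le\eta_{\max}$, so that $a\le\mu\eta_{\max}<1$. Set

$$X=\|w_t-\eta_tg_t-G_{\eta_t}(w(\ell))\|,\qquad Y=M|\lambda_{t+1}-\ell|.$$

The noise is centered, $G_{\eta_t}$ is $(1-a)$-Lipschitz, and $\Pi$ does not increase the distance to $\ell$. Therefore

$$\mathbb E_tX^2\le(1-a)^2r^2+\sigma^2\eta_t^2,\qquad\mathbb E_tY^2\le(s+u)^2+M^2\sigma^2\beta_t^2.$$

Use the same $\ell$ as a candidate in $D_{t+1}$. By (1) and convexity of the square,

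$$D_{t+1}\le(X+aY)^2+5Y^2\le\frac{X^2}{1-a}+(5+a)Y^2.$$

Apart from a term $C\sigma^2(\eta_t^2+\beta_t^2)$, the conditional mean of the right side is at most

$$\begin{aligned}(1-a)r^2+(5+a)(s+u)^2&\le D_t-a(r^2-s^2)+12su+6u^2\\&\le D_t-\tfrac34ar^2+6ru+6u^2\\&\le D_t-\tfrac12ar^2+42u^2/a.\end{aligned}$$

The last line uses $6ru\le ar^2/4+36u^2/a$. Since $r^2/2\ge D_t/5$, the lemma follows. ∎

### A.3 Proof of Lemma 2

Here $C$ may depend on $N$. Write $h_t=\Phi(\lambda_t)+e_t$, where $e_t=\psi(w_t)-\psi(w(\lambda_t))$. Lipschitz continuity and $\Phi(\lambda_\star)=0$ give

$$e_t^2\le CD_t,\qquad h_t^2\le CV_t.\tag{8}$$

By the definition of $U$, its derivative is $2N$-Lipschitz, $U\circ\Pi\le U$, and $U'\Phi\le-2cU$ on $J$. Thus, for $\lambda_t\in J$,

$$\mathbb E_tU(\lambda_{t+1})\le(1-2c\beta_t)U(\lambda_t)+\beta_tU'(\lambda_t)e_t+N\beta_t^2(h_t^2+\sigma^2).$$

Since $(U')^2\le4NU$, Young's inequality bounds the middle term by $\frac{\mu\eta_t}{10}D_t+C\frac{\beta_t^2}{\eta_t}U(\lambda_t)$. Adding Lemma 1 and using (8), we obtain

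$$\mathbb E_tV_{t+1}\le\Big(1-\frac{\mu\eta_t}{10}\Big)D_t+(1-2c\beta_t)U(\lambda_t)+C\frac{\beta_t^2}{\eta_t}V_t+C\sigma^2(\eta_t^2+\beta_t^2).$$

Take $\theta=\min\{1,\ \mu/(20c),\ (2c-\gamma)/C\}$ and $K=2C$. ∎

### A.4 Proof of Theorems 1 and 3 and Corollary 1

**Decay.** Suppose (4) holds for all $t\ge T$. Let $\tau=\inf\{t\ge T:\lambda_t\notin J\}$ and $Z_t=V_t\mathbf 1_{\{\tau>t\}}$. Lemma 2 gives

$$\mathbb E_tZ_{t+1}\le e^{-\gamma\beta_t}Z_t+K\sigma^2\eta_t^2.\tag{9}$$

Take expectations, multiply by $e^{\gamma B_{t+1}}$ and sum:

$$\mathbb EZ_t\le e^{-\gamma B_t}\Big(e^{\gamma B_T}\mathbb EZ_T+K\sigma^2\sum_{k=T}^{t-1}e^{\gamma B_{k+1}}\eta_k^2\Big).\tag{10}$$

**Confinement.** Suppose in addition that $T=0$, $\lambda_0=0$ and $\sum_kK\sigma^2\eta_k^2\le1$. Summing Lemma 2 up to time $\tau$ gives $\mathbb EV_{t\wedge\tau}\le V_0+1$. By (2), $V_\tau\ge Nb^2$ whenever $\tau<\infty$. Hence

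$$\mathbb P(\tau<\infty)\le\frac{V_0+1}{Nb^2}.\tag{11}$$

The value $V_0=D_0+\lambda_\star^2$ depends on neither $N$ nor the step sizes. We may therefore choose $N$ first and the step sizes afterwards.

**Theorem 1.** Take $\gamma=c$ and choose $N$ so that the bound in (11) is less than $1$. If $t_0\ge\hat\beta/(\theta\eta)$, then (4) holds from time $0$. The trajectory is deterministic, so (11) shows that it never leaves $J$.

Now take any $\gamma\in(0,2c)$. Since $\beta_t\to0$, condition (4) for this $\gamma$ holds from some time $T$ on. As $e^{B_t}\asymp t^{\hat\beta}$ and $\sigma=0$, (5) and (10) give $\mathcal E_t=O(t^{-\gamma\hat\beta})$.

**Theorem 3.** Fix $\gamma\in(1/\hat\beta,2c)$.

- For (a), take $N=1$ and $\hat\eta\ge\hat\beta/\theta$. Then (4) holds from some time $T$ on, and $\tau=\infty$ because $J=I$.
- For (b), choose $N$ so that the bound in (11) is at most $\varepsilon$. Take $\hat\eta\ge\hat\beta/\theta$. Then take $t_0$ so large that (4) holds from $T=0$ and $\sum_kK\sigma^2\eta_k^2\le1$.

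In both cases let $A=\{\tau=\infty\}$. The sum in (10) is $O(t^{\gamma\hat\beta-1})$, so $\mathbb EZ_t=O(1/t)$. By (9) and Robbins–Siegmund, $Z_t$ converges almost surely. Its limit is $0$ by Fatou's lemma. Both conclusions follow from $\mathcal E_t\mathbf 1_A\le CZ_t$.

**Corollary 1.** Here $J=I$, and (4) eventually holds because $\eta_t\to0$ and $\beta_t/\eta_t\to0$. Since $B_t=o(\log t)$, the sum in (10) is bounded. Apply (5). ∎

### A.5 Proof of Theorem 2

The hypotheses give $\eta_t\to0$ and $\sum\beta_t^2<\infty$. The bounds (8) do not use Assumption 2, and they give $h_t^2\le C(1+D_t)$ because $I$ is bounded.

Apply Robbins–Siegmund to Lemma 1 for large $t$. Almost surely, $D_t$ converges and $\sum\eta_tD_t<\infty$. Since $\sum\eta_t=\infty$, we get $D_t\to0$, and so $\delta_t\to0$.

It remains to study $\lambda_t$. Write

$$\lambda_{t+1}=\Pi[\lambda_t+\beta_t\Phi(\lambda_t)+z_t],\qquad z_t=\beta_t(e_t+\xi_t).$$

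The series $\sum z_t$ converges almost surely. Indeed, $\beta_t|e_t|\le C(\beta_t^2/\eta_t+\eta_tD_t)$ is summable, and the partial sums of $\beta_t\xi_t$ form an $L^2$-bounded martingale. Fix a sample path on which these conclusions hold. On it, $\lambda_{t+1}-\lambda_t\to0$.

Suppose $\lambda_t$ does not converge. By continuity, there is an interval $[x,y]$ with $\liminf\lambda_t<x<y<\limsup\lambda_t$ on which either $\Phi\le0$ throughout or $\Phi\ge0$ throughout.

Consider the first case. Since the increments vanish, there are arbitrarily late stretches during which $\lambda_t$ stays in $[x,y]$ and rises by at least $(y-x)/2$. The projection is inactive on such a stretch, so the rise is at most the corresponding sum of the $z_t$. This contradicts the Cauchy criterion. In the second case, use falling stretches. Hence $\lambda_t\to\lambda_\infty$ and $w_t\to w(\lambda_\infty)$.

Finally, suppose $\sum\beta_t=\infty$. If $\Phi(\lambda_\infty)>0$, then $\lambda_\infty<\lambda_{\max}$, so eventually $\lambda_{t+1}\ge\lambda_t+\beta_t\Phi(\lambda_t)+z_t$. Summing gives $\lambda_t\to\infty$, a contradiction. The case $\Phi(\lambda_\infty)<0$ is symmetric, using $\Phi(0)\ge0$. ∎

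## B Verification of the Counterexamples

### B.1 Proof of Proposition 1

Here $\nabla f(w)-w=-(2,1)$. Thus $\psi\equiv1$, $\Phi(\lambda)=1-\lambda$, $I=[0,2]$ and $\lambda_\star=1$. Since $\sum\beta_k^2<\infty$,

$$p_t:=1-\lambda_t=\prod_{k<t}(1-\beta_k)\asymp e^{-B_t}.$$

For $q>0$ we have $B_t=o(\log t)$, which gives the first estimate.

The first coordinate $x_t$ of $w_t$ stays positive and satisfies $x_{t+1}=(1-\eta_t)x_t+\eta_t(2-\lambda_{t+1})$. Its tracking error $d_t=x_t-(2-\lambda_t)$ therefore obeys

$$d_0=0,\qquad d_{t+1}=(1-\eta_t)(d_t+\beta_tp_t).$$

All terms are nonnegative and $\beta_tp_t$ decreases, so

$$\delta_{2t}\ge d_{2t}\ge t\beta_{2t}\,p_{2t}\prod_{k=t}^{2t-1}(1-\eta_k).$$

The product tends to $2^{-\hat\eta}$ and $t\beta_{2t}\asymp(\log t)^{-q}$. This gives the second estimate.

If $q>1$, then $B_t$ is bounded. Hence $\lambda_\infty<1$, and $w(\lambda_\infty)=(2-\lambda_\infty,1-\lambda_\infty)$ has two nonzero coordinates.

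If $q=0$, then $p_t\asymp t^{-\hat\beta}$ and $d_t\ge d_1\prod_{k=1}^{t-1}(1-\eta_k)\asymp t^{-\hat\eta}$. ∎

### B.2 Proof of Proposition 2

The Hessian $H$ has eigenvalues $\mu=3-2\sqrt2$ and $L=3+2\sqrt2$, and $I=[0,9]$. Substitution into the optimality conditions verifies the following path.

| $\lambda$ | $w(\lambda)$ | $\Phi(\lambda)$ |
|---|---|---|
| $[0,1]$ | $(3\lambda-3,\ 12-7\lambda)$ | $3-3\lambda$ |
| $[1,3]$ | $(0,\ 6-\lambda)$ | $\max\{3-3\lambda,\ \lambda-3\}$ |
| $[3,4]$ | $(\lambda-3,\ 12-3\lambda)$ | $\min\{\lambda-3,\ 12-3\lambda\}$ |
| $[4,9]$ | $((9-\lambda)/5,\ 0)$ | $(12-3\lambda)/5$ |

Thus Assumption 2 holds at $\lambda_\star=1$. The stability inequality also holds around the root $4$, on $[7/2,9]$ with $c=3/5$. The proof of Lemma 2 does not use minimality of the root, and it allows the weight $N$ on either side. Below, $V_t$ is centered at $4$.

**(a)** Use exact gradients, take $N=1$ and fix a large $T$. For $t<T$, let $y_t$ be the value of $\xi_t$ that makes $\lambda_{t+1}=4$. Set $\xi_t=\pm y_t$ with conditional probability $1/(2+2y_t^2)$ each, and $\xi_t=0$ otherwise. For $t\ge T$, set $\xi_t=0$. This noise is centered and has conditional variance at most $1$.

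With positive probability, $\lambda_1=\dots=\lambda_T=4$. On that event, (1) and $\sum\eta_t=\infty$ give $V_T\le\|w_T-w(4)\|^2\le1/4$ if $T$ is large enough. We may also assume that (4) holds from time $T$ on.

Whenever $V_t\le1/4$, we have $\lambda_t\in[7/2,9/2]$. For $t\ge T$, Lemma 2 with $\sigma=0$ then gives $V_{t+1}\le V_t$. By induction, $\lambda_t\ge7/2$ for all $t\ge T$.

**(b)** Take $w_0=Rv$, where $v=(1,-1-\sqrt2)$ satisfies $Hv=\mu v$, and put $\rho=1-\mu\eta$. Each update is $w_t-\eta Hw_t$ plus a uniformly bounded vector. Hence $w_t=\rho^tRv+O(1)$, uniformly in $t$ and $R$.

Both coordinates of $Hv-v$ are nonzero. So there is a constant $R_0>0$ such that $\psi(w_t)\ge9$ whenever $\rho^tR\ge R_0$. For large $R$ we also have $\lambda_1=9$. It follows that $\lambda_T=9$ at the first time $T$ with $\rho^TR<R_0$.

As $R\to\infty$, we have $T\to\infty$ while $w_T$ stays bounded. Put the weight $N$ to the left of $4$. Then $V_T=D_T+25$ is bounded independently of $R$ and $N$. Choose $N$ so that $V_T<N/4$, and then choose $R$ so large that (4) holds from time $T$ on.

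Since $V_t<N/4$ forces $\lambda_t>7/2$, the induction in (a) keeps $\lambda_t>7/2$ for all $t\ge T$. ∎
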